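# The Price of Strong Monotonicity in Multiobjective Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone accelerated methods for multiobjective optimization discard the trial points that fail a test. The strong test asks that no objective increase, and the weak test asks this of at least one objective. We determine how many points must be discarded under each test. Suppose that a deterministic first-order method for $m$ smooth convex objectives must improve the worst-case error of $k$ steepest descent steps by a factor $S$, where $k$ exceeds a fixed polynomial in $m$ and $S$. We prove that the least possible number of rejections is $\Theta(S+m\log S)$ for the strong test, against $\Theta(S)$ for the weak one. Thus the first $m$ rejections under the strong test gain only a constant factor, and the two tests become equally cheap after about $m\log m$ rejections. The upper bound is attained by a new method that combines Nash bargaining directions with gradient aggregation.

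---

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x):=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}
$$

where every $f_i$ is convex and has an $L$-Lipschitz gradient. The multiobjective steepest descent method [3] improves all objectives at every point it evaluates, and its error after $k$ steps is $O(1/k)$ [4]. Accelerated methods reach $O(1/k^2)$ [14, 15], but their objective values may oscillate. Restarts [9] and Hessian-driven damping [7] have been proposed to reduce these oscillations.

Following Beck and Teboulle [1], Nishimura, Fukuda and Yamashita [13] restore monotonicity by rejecting trial points. They distinguish strong decrease, in which no objective grows, from weak decrease, in which at least one does not. They prove the rate $O(1/k^2)$ with the weak notion and suggest that the strong one may be too demanding. This raises the question of what the strong notion actually costs.

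Counting iterations does not answer the question, since a method may work at points that it never reports. We therefore apply the test to every evaluated point and count the failures. This count matters when evaluating a decision means putting it into effect, so that a rejected trial harms at least one of $m$ parties. The usual lower bounds [5, 6, 11] count evaluations only.

Our main result, Theorem 4.4, says that a speed-up by a factor $S$ over steepest descent costs

$$
\Theta(S)\ \text{ weak rejections},\qquad \Theta(S+m\log S)\ \text{ strong rejections},
$$

provided that $k$ exceeds a polynomial in $m$ and $S$. The term $S$ is a single-objective effect. The contribution of this paper is the dependence on $m$, which has two sides. First, strong monotonicity is harder than weak monotonicity for every deterministic method. Second, the extra cost is additive. Although each of the $m$ objectives can veto a step, the number of rejections is not multiplied by $m$.

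Section 1 fixes the model. Section 2 describes the method, and Section 3 analyzes it. Section 4 contains the lower bounds and the main theorem, and Section 5 discusses what remains open.

## 1. Preliminaries

Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $a_+:=\max\{a,0\}$. We write $\nabla F(x)$ for the list $(\nabla f_1(x),\dots,\nabla f_m(x))$. The letters $c$ and $C$ denote positive absolute constants.

Let $\mathcal P(m,L,R)$ be the class of problems (MOP), in any dimension, with a starting point $x^0$ for which

$$
\Omega:=\{x\mid F(x)\le F(x^0)\}
$$

has diameter at most $R$. As in [13], accuracy is measured by the merit function of [16],

$$
u_0(x):=\sup_{z}\min_i\,\big(f_i(x)-f_i(z)\big).
$$

It is nonnegative and vanishes exactly at the weakly Pareto optimal points. If all objectives decrease by at least $\delta$, then so does $u_0$.

A *method* knows $m,L,R$ and $x^0,F(x^0),\nabla F(x^0)$. It chooses query points $y$ deterministically and adaptively, and receives $F(y)$ and $\nabla F(y)$. It has no other access to $F$, and no span condition is imposed.

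**Definition 1.1.** The *incumbent* $p$ is the last accepted point, with $x^0$ counted as accepted.

- (a) The *strong test* accepts a query $y$ if $f_i(y)\le f_i(p)$ for all $i$.
- (b) The *weak test* accepts $y$ if $f_i(y)\le f_i(p)$ for some $i$.

Other queries are *rejected*. Consider the methods that, on every problem in $\mathcal P(m,L,R)$, make at most $k$ queries and return an accepted point $x$ with

$$
u_0(x)\le \frac{LR^2}{Sk}. \tag{1.1}
$$

We denote by $r_{\rm s}(m,k,S)$ and $r_{\rm w}(m,k,S)$ the least worst-case number of rejections of such a method under the strong and the weak test, respectively.

By rescaling, these numbers do not depend on $L$ or $R$. Until the end of Section 3 we take $L=1$.

For a finite list $G$ of vectors, let $\chi(G)$ be the distance from the origin to its convex hull. Define the linearization error

$$
e_i(g,x):=\sup_z\big(f_i(x)+\langle g,z-x\rangle-f_i(z)\big)\ge0 .
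$$

It is convex in $g$, and $e_i(\nabla f_i(y),x)\le\|x-y\|^2/2$.

**Lemma 1.2.**

- (a) If $e_i(g,\cdot)$ is finite, then it is convex with the $1$-Lipschitz gradient $\nabla f_i-g$, and
$$
\|\nabla f_i(x)-g\|^2\le 2e_i(g,x),\qquad e_i(g,x')\le 2e_i(g,x)+\|x'-x\|^2 .
$$
- (b) Let $p\in\Omega$. If every $g$ in $G$ satisfies $e_i(g,p)\le\alpha$ for some $i$, then $u_0(p)\le R\chi(G)+\alpha$.

*Proof.* (a) The function $e_i(g,\cdot)$ equals $f_i-\langle g,\cdot\rangle$ plus a constant. It is nonnegative, and a gradient step lowers it by at least half the squared gradient norm. This gives the first inequality. The second follows from the first and the descent lemma.

(b) It suffices to consider $z$ with $F(z)\le F(p)$, and then $\|z-p\|\le R$. We have $\min_i(f_i(p)-f_i(z))\le\langle g,p-z\rangle+\alpha$ for each $g$ in $G$, hence also for the shortest vector of the convex hull. ∎

A steepest descent step subtracts from $p$ the shortest vector in the convex hull of $\nabla F(p)$. It lowers all objectives by at least $\chi(\nabla F(p))^2/2\ge u_0(p)^2/(2R^2)$. So $k$ such steps give

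$$
u_0(p)\le 2R^2/k \tag{1.2}
$$

without any rejection. This is why we call $S$ in (1.1) the speed-up.

## 2. The proposed method

Fix $S\ge2$ and assume $R\ge S^4$. The method will find a point with $u_0\le 2R$, and other accuracies are obtained by rescaling. Put $\omega=1$ for the strong test and $\omega=0$ for the weak one. Set

$$
W:=S+\omega m,\qquad \eta:=\frac1{m\log R},\qquad \gamma:=\frac{\eta}{200S^2},\qquad \tau:=\frac{\gamma}{60W}.
$$

Note that $(\eta+\omega)m\le W$. For $s\in\mathbb R^m$, write $s_{\min}:=\min_i s_i$ and define the convex decreasing function

$$
\Phi(s):=\frac{2W}{\sqrt{s_{\min}}}-\sum_{i=1}^m\Big(\eta\log s_i+\omega\log\min\{s_i,S^2\}\Big),
$$

with $\Phi(s)=\infty$ unless $s>0$. Given $G=(g_1,\dots,g_m)$ with $\chi(G)\ge1$, the subproblem is

$$
\Psi(G):=\min_d\ \frac W2\|d\|^2+\Phi\big(-\langle g_1,d\rangle,\dots,-\langle g_m,d\rangle\big). \tag{2.1}
$$

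Its objective is proper, closed and strongly convex, so it has a unique solution $d(G)$. We put

$$
s_i(G):=-\langle g_i,d(G)\rangle,\qquad \theta(G):=\frac{S}{100}\min\{s_{\min}(G),S\}\ \le\ \bar\theta:=\frac{S^2}{100}.
$$

Maximizing a sum of logarithms of descent rates gives the Nash bargaining direction, used by Navon et al. [10] in multi-task learning. Here the optimal value $\Psi$ also serves as a potential. We will show that a rejection raises it by a constant, while its range is $O(S+\omega m\log S)$.

The difficulty is that $\Psi(\nabla F(\cdot))$ may fall after a long step. We therefore keep one aggregated gradient for each objective, following the aggregation technique of bundle methods [8]. Suppose that the joint list $(G,\nabla F(y))$ satisfies $\chi\ge1$, and let $(d^+,s^+)$ solve

$$
\min_{d,s}\ \frac W2\|d\|^2+\Phi(s)\quad\text{s.t.}\quad s_i\le-\langle g_i,d\rangle,\quad s_i\le-\langle\nabla f_i(y),d\rangle\quad\text{for all } i. \tag{2.2}
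$$

The two multipliers of index $i$ have a positive sum, because $\Phi$ is strictly decreasing in $s_i$. Let $g_i^+$ be the average of $g_i$ and $\nabla f_i(y)$ weighted by these multipliers. We call $G^+:=(g_1^+,\dots,g_m^+)$ the *aggregate*. Clearly $\chi(G^+)\ge1$, and the optimality conditions of (2.2) show that $d(G^+)=d^+$ and $s(G^+)=s^+$.

In the algorithm, $p$ always denotes the incumbent of the strong test, even when $\omega=0$. It is updated after each query and returned at termination.

> **Algorithm 1**
>
> 1. Take $\lceil R/S\rceil$ steepest descent steps from $x^0$. Stop if $\chi(\nabla F(p))<1$.
> 2. *(New round.)* Set $x:=p$, $G:=\nabla F(p)$ and $\psi:=\Psi(G)$.
> 3. *(Fast phase.)* Repeat the following until $\Psi(G)\ge\psi+\gamma$.
>    - Set $\theta:=\theta(G)$ and query $y:=x+\theta d(G)$.
>    - Stop if $\chi(G,\nabla F(y))<1$.
>    - Compute the aggregate $G^+$. Set $x:=x+\theta d(G^+)$ and $G:=G^+$.
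> 4. *(Slow phase.)* Repeat the following, at least once, until $\Psi(\nabla F(p))\ge\Psi(G)-\gamma/2$.
>    - Query $p+\tau d(\nabla F(p))$.
>    - Stop if $\chi(\nabla F(p))<1$.
> 5. Go to Step 2.

In Step 3, the point $x$ is a corrected version of the query $y$, as in Nesterov's schemes [12]. Step 4 transfers the gain in potential from the aggregate back to true gradients. We first record two properties of the subproblems.

**Lemma 2.1.** Let $\chi(G)\ge1$, $d=d(G)$ and $s=s(G)$. Then

$$
\|d\|\le2,\qquad s_{\min}\ge\tfrac12\chi(G)^{2/3}.
$$

Moreover, there is $\nu$ with $-\nu\in\partial\Phi(s)$ and $Wd=-\sum_i\nu_ig_i$, and it satisfies

$$
\nu_is_i\ge\eta\ \text{ for all } i,\qquad \nu_is_i\ge\omega\ \text{ if } s_i<S^2,\qquad \sum_i\nu_is_i\ge W/\sqrt{s_{\min}} . \tag{2.3}
$$

*Proof.* The optimality condition of (2.1) gives $\nu$ in the form

$$
\nu_i=Ws_{\min}^{-3/2}\lambda_i+(\eta+\omega_i)/s_i .
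$$

Here $\lambda$ is a probability vector supported on the smallest entries of $s$, and $\omega_i\in[0,\omega]$ equals $\omega$ when $s_i<S^2$. This proves (2.3). Furthermore,

$$
W\|d\|^2=\sum_i\nu_is_i\le W(s_{\min}^{-1/2}+1),\qquad W\|d\|\ge\chi(G)\sum_i\nu_i\ge W\chi(G)s_{\min}^{-3/2}.
$$

Hence $\|d\|^2\le\|d\|^{1/3}+1$, so $\|d\|\le2$ and $s_{\min}\ge(\chi(G)/2)^{2/3}$. ∎

**Lemma 2.2.** With the notation above, put $v_i:=\nabla f_i(y)-g_i$. Then

$$
\Psi(G^+)-\Psi(G)\ \ge\ \frac W2\|d^+-d\|^2+\sum_i\nu_i\langle v_i,d^+\rangle_+ +\frac\eta2\sum_i\Big(1-\frac{s_i^+}{s_i}\Big)_+^2 .
$$

*Proof.* Let $s_i':=-\langle g_i,d^+\rangle$ and $\rho_i:=s_i^+/s_i$. Since $Wd=-\sum_i\nu_ig_i$,

$$
\tfrac W2\|d^+\|^2-\tfrac W2\|d\|^2=\tfrac W2\|d^+-d\|^2+\langle\nu,s'-s\rangle .
$$

Since $\Phi(s)+\eta\sum_i\log s_i$ is convex,

$$
\Phi(s^+)-\Phi(s)\ge-\langle\nu,s^+-s\rangle+\eta\sum_i(\rho_i-1-\log\rho_i).
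$$

Add these relations. The constraints of (2.2) give $s_i'-s_i^+\ge\langle v_i,d^+\rangle_+$, and $\rho-1-\log\rho\ge(1-\rho)_+^2/2$ for all $\rho>0$. ∎

## 3. Convergence analysis

We analyze the two phases in turn. In an iteration of the fast phase, $p,x,G$ denote the values before the query, and $d,s,\theta,\nu$ correspond to $G$. Put

$$
t_i:=\langle v_i,d\rangle,\qquad A:=\bar\theta^2\big(\Psi(G)-\psi\big)/W .
$$

We say that objective $i$ is *blocked* if $t_i\ge s_i/4$. Since $\Psi(G)-\psi<\gamma$, $s_i\ge1/2$ and $\theta\ge S/200$, we have

$$
A\le\bar\theta^2,\qquad A\le\theta s_i/8\quad\text{for all } i. \tag{3.1}
$$

**Lemma 3.1.** The following hold in every iteration of a fast phase.

- (a) If $i$ is not blocked, then $f_i(y)\le f_i(p)-\theta s_i/2$.
- (b) For every $g$ in the segment $[g_i,\nabla f_i(y)]$, both $e_i(g,p)$ and $e_i(g,y)$ are at most $18\bar\theta^2$.
- (c) Suppose that some objective is blocked and the algorithm does not stop. Then $\Psi(G^+)-\Psi(G)\ge\eta/8$, so the phase ends. If in addition $\omega=1$, or if all objectives are blocked, then $\Psi(G^+)-\Psi(G)\ge1/8$.

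*Proof.* We show by induction that, at the beginning of each iteration and for all $i$,

$$
e_i(g_i,x)\le A,\qquad f_i(x)\le f_i(p)+\theta s_i/4,\qquad \|x-p\|\le4\bar\theta . \tag{3.2}
$$

This is clear after Step 2. We assume (3.2), derive (a)–(c), and then complete the induction.

(a) By convexity, $f_i(y)\le f_i(x)+\theta(t_i-s_i)\le f_i(x)-3\theta s_i/4$. Now use (3.2).

(b) We have $\|y-x\|\le2\bar\theta$ and $\|y-p\|\le6\bar\theta$. For $g=g_i$, the bound follows from Lemma 1.2(a) and (3.1). For $g=\nabla f_i(y)$, it follows from $e_i(g,p)\le\|p-y\|^2/2$. Convexity in $g$ gives the rest.

(c) Convexity of $e_i(g_i,\cdot)$ and Lemma 1.2(a) give, for all $i$,

$$
\tfrac12\|v_i\|^2\le e_i(g_i,y)\le A+\theta t_i . \tag{3.3}
$$

Let $i$ be blocked. Then (3.1) yields $\|v_i\|^2\le3\theta t_i$. As $t_i\le2\|v_i\|$, we get $t_i\le12\theta$, and thus $s_i\le48\theta<S^2$. Also $\theta\le Ws_i/100$, so

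$$
\frac W2\|d^+-d\|^2+\frac{\langle v_i,d^+\rangle_+}{s_i}\ \ge\ \frac{t_i}{s_i}-\frac{\|v_i\|^2}{2Ws_i^2}\ \ge\ \frac{t_i}{2s_i}\ \ge\ \frac18 .
$$

Sum these inequalities over the blocked indices, with weights $\mu_i\in[0,\nu_is_i]$ such that $\sum_i\mu_i\le1$. Lemma 2.2 then gives

$$
\Psi(G^+)-\Psi(G)\ge\frac18\min\Big\{1,\sum_{i\text{ blocked}}\nu_is_i\Big\}.
$$

By (2.3), the last sum is at least $\max\{\eta,\omega\}$. If all objectives are blocked, it is at least $W/S\ge1$. This proves (c).

Now suppose that the phase continues. By (c), no objective is blocked, so by (a) the point $y$ is the new incumbent. Let $x^+:=x+\theta d^+$, and let $A^+,\theta^+$ correspond to $G^+$. Then $\|x^+-y\|=\theta\|d^+-d\|\le4\bar\theta$. Lemma 2.2, together with $\Psi(G^+)-\Psi(G)<\gamma\le\eta/200$, gives

$$
A+\tfrac12\|x^+-y\|^2\le A^+,\qquad s^+\ge0.9\,s,\qquad \theta^+\ge0.9\,\theta . \tag{3.4}
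$$

Write $g_i^+=g_i+\beta_iv_i$ with $\beta_i\in[0,1]$. By convexity in $g$, the descent lemma and (3.3),

$$
\begin{aligned}
e_i(g_i^+,x^+)&\le(1-\beta_i)\big(e_i(g_i,y)+\langle v_i,x^+-y\rangle\big)+\tfrac12\|x^+-y\|^2\\
&\le(1-\beta_i)\big(A+\theta\langle v_i,d^+\rangle\big)+\tfrac12\|x^+-y\|^2\ \le\ A^+ .
\end{aligned}
$$

The last step uses $(1-\beta_i)\langle v_i,d^+\rangle=\langle\nabla f_i(y),d^+\rangle+s_i^+\le0$.

Finally, (3.3) implies $\theta t_i\ge-A$. Hence

$$
f_i(x^+)\le f_i(y)+\theta\langle\nabla f_i(y),d^+-d\rangle+\tfrac12\|x^+-y\|^2\le f_i(y)+\theta(s_i-s_i^+)+A^+ .
$$

Each of the last two terms is at most $\theta^+s_i^+/8$, by (3.4) and by (3.1) for the next iteration. So (3.2) is preserved. ∎

The next lemma shows that the true gradients cannot keep a smaller potential than the aggregate for long. If they did, the objectives would decrease faster than the aggregated linear minorants allow.

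**Lemma 3.2.** All queries of a slow phase pass the strong test, and there are at most $J:=\lceil S^4/\tau^2\rceil$ of them.

*Proof.* By Lemma 2.1, a slow step with descent rates $s$ lowers each $f_i$ by at least $\tau(s_i-2\tau)>0$. This proves the first claim.

Let $p^1,p^2,\dots$ be the queries, and suppose that the phase has not ended at $p^J$. Let $\bar d$ and $\bar s$ be the averages of $d(\nabla F(p^j))$ and $s(\nabla F(p^j))$ over $j=1,\dots,J$. Then $p^{J+1}-p^1=J\tau\bar d$.

For the aggregate $G$ left by the fast phase, Lemmas 3.1(b) and 1.2(a) give $e_i(g_i,p^1)\le36\bar\theta^2+4\tau^2\le S^4$. Therefore

$$
-\langle g_i,\bar d\rangle\ \ge\ \frac{f_i(p^1)-f_i(p^{J+1})-S^4}{J\tau}\ \ge\ \bar s_i-3\tau\ \ge\ (1-6\tau)\bar s_i .
$$

For $0\le\zeta\le1/2$ and $s_{\min}\ge1/2$, the definition of $\Phi$ gives

$$
\Phi((1-\zeta)s)-\Phi(s)\le2\sqrt2\,W\zeta+2(\eta+\omega)m\zeta\le5W\zeta .
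$$

Using this and Jensen's inequality, we obtain

$$
\Psi(G)\le\frac W2\|\bar d\|^2+\Phi(\bar s)+30W\tau\le\frac1J\sum_{j=1}^J\Psi(\nabla F(p^j))+\frac\gamma2 .
$$

So the exit condition holds at some $p^j$ with $j\le J$, a contradiction. ∎

We also need a bound on the range of the potential that does not involve the size of the gradients.

**Lemma 3.3.** If $p,p'\in\Omega$ satisfy $\chi(\nabla F(p))\ge1$ and $\chi(\nabla F(p'))\ge1$, then

$$
\Psi(\nabla F(p'))-\Psi(\nabla F(p))\le B:=8W+2\omega m\log S .
$$

*Proof.* Let $d,s$ correspond to $\nabla F(p)$. Then

$$
\Psi(\nabla F(p))\ge-\eta\sum_i\log s_i-2\omega m\log S .
$$

Choose a unit vector $\hat d$ with $\langle\nabla f_i(p'),\hat d\rangle\le-1$ for all $i$, and put $d':=2\hat d+d/(2R)$. Then $\|d'\|\le3$. Since $\|\nabla f_i(p')-\nabla f_i(p)\|\le R$, we have $-\langle\nabla f_i(p'),d'\rangle\ge1+s_i/(2R)$. Thus

$$
\Psi(\nabla F(p'))\le\tfrac92W+2W-\eta\sum_i\log s_i+\eta m\log(2R),
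$$

and $\eta m\log(2R)\le2\le W$. ∎

**Theorem 3.4.** Let $S\ge2$ and $R\ge S^4$. On every problem in $\mathcal P(m,1,R)$, Algorithm 1 returns an accepted point $p\in\Omega$ with $u_0(p)\le2R$, after at most

$$
7000\,R/S+(mS\log R)^C
$$

queries. For $\omega=1$, at most $C(S+m\log S)$ queries fail the strong test. For $\omega=0$, at most $CS$ queries fail the weak test.

*Proof.* At termination, Lemmas 1.2(b) and 3.1(b) give $u_0(p)\le R+18\bar\theta^2\le2R$.

*Rounds.* Suppose that the fast phase of a completed round raises $\Psi$ by $\Delta\ge\gamma$. Then $\psi$ grows by at least $\Delta-\gamma/2\ge\Delta/2$ from this round to the next. By Lemma 3.3, there are at most $2B/\gamma+1$ rounds, and at most $16B$ completed rounds have $\Delta\ge1/8$.

*Rejections.* By Lemmas 3.1 and 3.2, only the last query of a fast phase can fail the strong test, and then some objective is blocked. For $\omega=1$, Lemma 3.1(c) bounds the number of such queries by $16B+1$.

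Let $\omega=0$. A query that passes the strong test also passes the weak one, because the weak incumbent is either $p$ or a point that is worse than $p$ in some objective. Since slow phases are nonempty, two strong rejections are never consecutive. Hence the two incumbents coincide just before each strong rejection. A weak rejection therefore forces all objectives to be blocked, and the bound $16B+1$ follows again.

*Queries.* The slow phases and the last queries of the fast phases account for at most $(2B/\gamma+1)(J+1)\le(mS\log R)^C$ queries.

For any other fast iteration, put $w:=u_0(p)/(2R)$. Step 1 and (1.2) give $w\le S$. Lemmas 1.2(b) and 3.1(b) give $\chi(G)\ge\max\{1,w\}$. By Lemmas 2.1 and 3.1(a), the iteration lowers $w$ by at least

$$
\frac{\theta s_{\min}}{4R}\ \ge\ \frac{S}{1600R}\max\{1,w\}^{4/3}.
$$

While $w\ge1$, the quantity $w^{-1/3}$ thus grows by at least $S/(4800R)$ per iteration. Once $w<1$, at most $1600R/S$ such iterations remain. So there are at most $6400R/S+1$ of them. Adding the queries of Step 1 completes the proof. ∎

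## 4. Lower bounds

We use a resisting oracle [11] built from Moreau envelopes, as in [6]. The construction has three ingredients.

- A linear term lets the method move value freely between objectives, so that the gap depends on their mean.
- A step that advances too quickly is rejected by adding a *kink* to one objective. This removes only a fraction $4/m$ of the mean slope.
- A distant query could reveal that no kinks lie ahead, so it is answered by a steep *wall*. Walls hide information in a related way in [2].

For a finite convex function $h$, let $\hat h(w):=\min_z\big(h(z)+\|z-w\|^2/2\big)$, and call the minimizer $z$ the proximal point of $w$. The function $\hat h$ is convex, with the $1$-Lipschitz gradient $w-z\in\partial h(z)$. If $h$ is $\Lambda$-Lipschitz, then $\|w-z\|\le\Lambda$ and $\hat h\ge h-\Lambda^2/2$. Raising $h$ without changing $h(z)$ changes neither $\hat h(w)$ nor $\nabla\hat h(w)$.

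Fix a method with at most $k$ queries and at most $r$ strong rejections, and put $N:=r+1$. We treat two choices of parameters together:

$$
\begin{aligned}
&\text{(I)} && q:=1, && H:=4\sqrt N;\\
&\text{(II)} && q:=1-4/m, && H:=0\qquad(m\ge8).
\end{aligned}
$$

In both cases, set

$$
a_0:=q^{-N},\qquad E:=a_0^2+H^2/16,\qquad T:=8kE,\qquad \Lambda:=9N^2a_0,
$$

$$
K:=30\sqrt{ma_0T},\qquad \Gamma:=K\sqrt N,\qquad \sigma:=12NK,\qquad M:=\sqrt m\,(m+2\Lambda).
$$

We assume $k\ge10^8mN^4a_0$, which implies

$$
4\Lambda^2\le T/8,\qquad 6Na_0\sigma\le T/8,\qquad K\ge30\Lambda . \tag{4.1}
$$

The variable is $x=(w,\xi)$, where $w=(t,y)\in\mathbb R\times\mathbb R^{2k}$ and $\xi\in\mathbb R^m$. The starting point is $0$. A bar denotes the mean over the index $i$. The objectives are

$$
f_i(x):=\hat h_i(w)+\tfrac12(\|x\|-2T)_+^2+M(\xi_i-\bar\xi),
$$

so $L=2$. The method is told that $R=8T$.

Each $h_i$ is the maximum of a convex *base* $b_i$ and finitely many walls. The oracle also maintains *frontiers* $\varphi_i$ and two numbers $a,\kappa$. Initially,

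$$
h_i=b_i=-a_0t,\qquad \varphi_i=a=a_0,\qquad \kappa=K .
$$

Given a query, let $\varphi^*:=\max_i\varphi_i$. Choose a unit vector $v$ orthogonal to the $y$-parts of all queries so far, including the present one, and to all vectors $v$ used before. The oracle applies the first rule that fits, and then answers with the updated functions.

1. **Wall.** If the query has $t\ge\varphi^*+\sigma$, replace every $h_i$ by
$$
\max\{h_i,\ b_i+\kappa(t-\varphi^*)-\Gamma\langle v,y\rangle\}.
$$
2. **Kink.** Let $\ell_i(t,y):=4a(t-\varphi_i)-H\langle v,y\rangle$. Suppose that, for some $i$, the query is rejected once $h_i$ is replaced by $\max\{h_i,b_i+(\ell_i)_+\}$. Make this replacement for one such $i$, and set $b_i:=b_i+(\ell_i)_+$, then $\kappa:=\kappa-4a$, then $a:=qa$.
3. **Acceptance.** Otherwise leave the functions unchanged, so that the query is accepted. Set $\varphi_i:=\max\{\varphi_i,t(z_i)\}$, where $t(z_i)$ is the first coordinate of the proximal point $z_i$ of the query for $h_i$.

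After Rule 1 or 2, all frontiers are reset to $\varphi^*+2\sigma$. If these two rules have been used $N$ times in total, the functions are frozen.

At all times $1\le a\le a_0$, $K/2\le\kappa\le K$ and $h_i\ge b_i\ge-a_0t$. Moreover, $b_i$ is $\Lambda$-Lipschitz and $h_i$ is $3\Gamma$-Lipschitz.

**Lemma 4.1.** All answers agree with the final problem, which lies in $\mathcal P(m,2,8T)$. A query is rejected whenever

$$
\hat h_i(w)-b_i(w)\ge K^2/100\quad\text{for some } i. \tag{4.2}
$$

In particular, Rules 1 and 2 produce rejections, so they are used at most $r$ times.

*Proof.* We maintain the following property: for each $i$ and each proximal point $z$ for $h_i$ of an answered point, including the starting point,

$$
h_i(z)\ge b_i(z)+\kappa\,(t(z)-\varphi_i)_+ . \tag{4.3}
$$

The $y$-parts of these points are orthogonal to a new vector $v$. Since $4a\le\kappa$, property (4.3) shows that a new wall or kink does not change $h_i$ at any of them. So earlier answers are preserved. Lowering $\kappa$ by $4a$ preserves (4.3) after a kink.

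It remains to check (4.3) for the present query. This is clear under Rule 3. Under Rule 2, we have $t(z)\le\varphi^*+\sigma+3\Gamma\le\varphi^*+2\sigma$. Under Rule 1, the coordinate of $z$ along $v$ is at most $3\Gamma$. Hence $h_i(z)\ge b_i(z)+\kappa(t(z)-\varphi^*)-3\Gamma^2$, and $3\Gamma^2\le\kappa\sigma$. So (4.3) holds in every case.

Next, $\bar f(0)=-a_0^2/2$ and $\hat h_i\ge-a_0t-a_0^2/2$. Every $x\in\Omega$ therefore satisfies $\frac12(\|x\|-2T)_+^2\le a_0\|x\|$, which forces $\|x\|\le4T$. This gives the diameter bound.

For such an $x$, the numbers $\hat h_i(w)-b_i(w)$ have mean at most $4a_0T$, and each is at least $-\Lambda^2/2$. So each is at most $5ma_0T<K^2/100$, and (4.2) implies rejection. Finally, Rule 1 gives $\hat h_i(w)-b_i(w)\ge\kappa\sigma-9\Gamma^2/2\ge\Gamma^2$, so (4.2) holds. ∎

The following lemma says that an accepted query must pay for advancing the frontiers with a decrease of the objectives.

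**Lemma 4.2.** If an accepted query lowers $\bar f$ at the incumbent by $D$, then it raises $\bar\varphi$ by at most $(D/2+E)/a$.

*Proof.* Fix $i$. Let $h':=(h_i+b_i)/2$, and let $z'$ be the proximal point of the query for $h'$.

Suppose that $h_i(z')>b_i(z')$. Then only walls are active in $h_i$ at $z'$. Every subgradient of $h'$ there has first coordinate at least $K/4-a_0\ge K/5$. So $\delta:=\|w-z'\|\ge K/5\ge4\Lambda$, and

$$
\hat h_i(w)\ge\widehat{h'}(w)\ge b_i(w)-\Lambda\delta+\delta^2/2\ge b_i(w)+K^2/100 .
$$

This contradicts Lemma 4.1. Thus $h'\le h_i$ with equality at $z'$. It follows that $z'=z_i$ and $\widehat{h'}(w)=\hat h_i(w)$.

The function tested in Rule 2 is at least $h'+\ell_i/2$. By strong convexity, its envelope at $w$ is at least

$$
\hat h_i(w)+\min_z\Big(\tfrac12\|z-z_i\|^2+\tfrac12\ell_i(z)\Big)=\hat h_i(w)+2a\big(t(z_i)-\varphi_i\big)-2a^2-H^2/8 .
$$

Rule 2 did not apply, so $2a(t(z_i)-\varphi_i)\le D_i+2E$, where $D_i\ge0$ is the decrease of $f_i$. Take positive parts and average over $i$. ∎

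**Theorem 4.3.** Suppose that a method achieves (1.1) on $\mathcal P(m,L,R)$ with at most $k$ queries and at most $r$ strong rejections.

- (a) If $k\ge10^8m(r+1)^4$, then $S\le2048\,(r+2)$.
- (b) If $m\ge8$ and $k\ge10^8m(r+1)^4e^{8(r+1)/m}$, then $S\le2048\,e^{16(r+1)/m}$.

*Proof.* Use (I) for (a), where $E=r+2$. Use (II) for (b), where $a_0\le e^{8N/m}$ and $E=a_0^2$. It suffices to prove $S\le2048E$.

Let $\beta(t):=-t$ in case (I) and $\beta:=\bar b$ in case (II). In both cases $\beta$ depends only on $t$, and $\beta\le\bar b$, $\beta(0)=0$. All slopes of $\beta$ are at most $-1$, and the oracle never lowers $\beta$.

*The method gains little.* The rejections divide the accepted queries into at most $N$ runs. We close the last run by the same reset of the frontiers. At the start of a run, all frontiers have a common value $\varphi$, and $\beta$ has slope $-a$ on $[\varphi,\infty)$.

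During the run, the frontiers differ by at most $6\Gamma\le\sigma$, since each proximal point lies within $3\Gamma$ of its query. So the reset gives a common value of at most $\bar\varphi+3\sigma$. By Lemma 4.2, a run with $j$ queries and total decrease $D'$ of $\bar f$ raises $-\beta(\varphi)$ by at most $D'/2+jE+3a_0\sigma$.

Let $p$ be the final incumbent and $D:=\bar f(0)-\bar f(p)$. Summing over the runs, the final frontier satisfies

$$
-\beta(\varphi)\le a_0^2+D/2+kE+3Na_0\sigma .
$$

The first coordinate of $p$ is at most $\varphi$, so $D\le-\bar f(p)\le-\beta(\varphi)+\Lambda^2/2$. Combining these inequalities gives $D\le2kE+6Na_0\sigma+3\Lambda^2$. By (4.1),

$$
\bar f(p)=-a_0^2/2-D\ge-T/2 .
$$

*A better point exists.* Let $w^*:=(T,\ TN^{-1/2}\sum v)$, where the sum is over the vectors used in Rules 1 and 2. Then $\|w^*\|^2\le2T^2$. At $w^*$, no wall exceeds the base, and in case (I) all kinks vanish. Hence the mean of $\hat h_i(w^*)$ is at most $\beta(T)\le-T$.

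Put $c_i:=f_i(p)-\hat h_i(w^*)$, so that $\bar c\ge T/2$. We have $-mT\le f_i(p)\le0$ and $|\hat h_i(w^*)|\le2\Lambda T$. Therefore $\xi^*:=(c_1,\dots,c_m)/M$ has norm at most $T$, and $x^*:=(w^*,\xi^*)$ has norm less than $2T$. It follows that $f_i(x^*)=f_i(p)-\bar c$ for every $i$.

Every accepted point $x$ satisfies $F(x)\ge F(p)$. Since $LR^2=128T^2$, we conclude that

$$
u_0(x)\ge\frac T2=\frac{LR^2}{2048\,kE}. \qquad ∎
$$

We can now combine the two bounds.

**Theorem 4.4.** There are absolute constants $c,C,S_0>0$ such that, for all $m\ge1$, $S\ge S_0$ and $k\ge(m+S)^C$,

$$
c\,(S+m\log S)\ \le\ r_{\rm s}(m,k,S)\ \le\ C\,(S+m\log S),
$$

$$
c\,S\ \le\ r_{\rm w}(m,k,S)\ \le\ C\,S .
$$

*Proof.* Rescale so that $L=1$ and $R=2Sk$. Then (1.1) reads $u_0(x)\le2R$. Apply Theorem 3.4 with $S':=28000\,S$ in place of $S$. The first term of its query bound equals $k/2$. If the exponent $C$ is large enough, then $R\ge S'^4$ and the second term is also at most $k/2$. This gives both upper bounds.

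In particular, $r:=r_{\rm s}(m,k,S)$ is polynomially bounded in $m$ and $S$. So Theorem 4.3(a) applies and gives $r\ge S/2048-2$, which settles the case $m<8$.

Let $m\ge8$ and suppose that $r+1\le(m/32)\log S$. Then $e^{8(r+1)/m}\le S^{1/4}$, so Theorem 4.3(b) applies and gives $S\le2048\sqrt S$. This is false for large $S_0$. Hence $r+1>(m/32)\log S$, and the lower bound on $r_{\rm s}$ follows.

The two tests coincide when all objectives are equal. So the lower bound on $r_{\rm w}$ follows from Theorem 4.3(a) with one objective, repeated $m$ times. ∎

**Corollary 4.5.** Let $k\ge(m+r+2)^C$. The supremum $S^*$ of the speed-ups attainable with $k$ queries and at most $r$ strong rejections satisfies

$$
c\min\{r+1,\ e^{cr/m}\}\ \le\ S^*\ \le\ C\min\{r+1,\ e^{Cr/m}\}.
$$

*Proof.* The first inequality follows from the upper bound in Theorem 4.4, or from (1.2) when the minimum is below a constant. The second follows from Theorem 4.3. Its part (b) is needed only when $e^{16(r+1)/m}\le r+2$, and then its hypotheses hold. ∎

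## 5. Final remarks

We have determined the cost of the two monotonicity notions of [13] up to absolute constants. Under the weak test, the speed-up is proportional to the number of rejections, whatever the number of objectives. Under the strong test, it stays bounded for $r=O(m)$, then grows exponentially in $r/m$, and catches up with the weak test when $r$ is of order $m\log m$.

The characterization requires $k$ to exceed a polynomial in $m$ and $S$. Some condition of this kind is unavoidable, since there can be no more than $k$ rejections. We have not optimized the polynomial, and we do not know the dependence on $m$ for smaller $k$. In particular, our results do not cover the fully accelerated regime, in which $S$ is of order $k$.

Algorithm 1 was designed for the worst-case count and has not been tested numerically. It also remains open whether randomization can remove the term $m\log S$, and whether the upper bound extends to composite objectives.
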